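# Near-optimal methods for nonconvex functions with a quadratic upper bound and a descent flow

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the global minimization of functions that admit a quadratic upper bound and are neither convex nor smooth. Convexity is replaced by one requirement: the objective decreases along the flow of some unknown smooth vector field. This covers star-convex and quasar-convex functions and their smooth reparametrizations, and it allows discontinuous objectives. We show that function values suffice to minimize all such functions with a number of queries polynomial in the dimension $d$. In high dimension, we determine the oracle complexity up to logarithmic factors. It is $d^2(LR^2/\varepsilon)^{2K}$, where $K$ bounds the rate at which the flow contracts distances. The lower bound holds for infinitely differentiable objectives and for randomized methods that observe all derivatives.

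## 1 Introduction

We are interested in the problem
$$f_\star\triangleq\min_{x\in\mathbb R^d}f(x),$$
where $f$ is a Borel function with a non-empty set of minimizers $\mathcal X_\star$. We are given $x_0$ with $d(x_0,\mathcal X_\star)\le R$, and we assume the quadratic upper bound
$$f(x)-f_\star\le \tfrac L2\,d(x,\mathcal X_\star)^2\quad\text{for all }x,\tag{1}$$
written $f\in\mathrm{QG}^+(L)$. The goal is an $\varepsilon$-minimizer, that is, a point with $f(x)-f_\star\le\varepsilon$. Throughout, $N\triangleq LR^2/\varepsilon\ge2$.

Guille-Escuret et al. [2] advocated (1) as a substitute for smoothness that survives small perturbations. Goujaud, Taylor and Dieuleveut [1] solved the convex case: about $N/2$ subgradients are necessary and sufficient in high dimension. They single out a comparable analysis beyond convexity as a major open problem. The difficulty is that, without convexity, (1) gives no control on gradients.

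**Relaxations of convexity-type assumptions.** The most studied relaxations ask that, for some minimizer $x_\star$,
$$f(x_\star+t(x-x_\star))-f_\star\le t^{1/K}(f(x)-f_\star)\quad\text{for all }x\text{ and }t\in[0,1].\tag{2}$$
For $K=1$ this is star-convexity [3]. For $K\ge1$ and $f\in C^1$ it is $1/K$-quasar-convexity [4, 5]. Another relaxation is convexity after an unknown change of variables [6]. These works assume smoothness or bounded subgradients.

The closest result without such assumptions is due to Lee and Valiant [7]. They minimize measurable star-convex functions in time polynomial in $d$ and $\log(1/\varepsilon)$, and they show that deterministic methods fail. They also ask when gradients can help. Their cutting-plane method relies on the descent paths in (2) being straight lines. We allow these paths to bend.

**Definition 1.1.** Let $K\ge0$ and $M\ge\max\{K,1\}$. A *$(K,M)$-descent field* for $f$ is a $C^2$ map $V:\mathbb R^d\to\mathbb R^d$ with the following properties, where $\Phi_t$ is the flow of $\dot x=-V(x)$.

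- **(D1)** $f(\Phi_t(x))-f_\star\le \mathrm e^{-t}(f(x)-f_\star)$ whenever $t\ge0$ and $f(x)-f_\star\le3LR^2$.
- **(D2)** $\langle v,DV(x)v\rangle\le K\|v\|^2$ for all $x,v$.
- **(D3)** $\|V\|\le MR$, $\|DV\|_{\rm op}\le M$ and $\|D^2V\|_F\le M\sqrt d/R$ everywhere.

We write $\mathcal D(K,M)$ for the functions of $\mathrm{QG}^+(L)$ with $d(x_0,\mathcal X_\star)\le R$ that have such a field.

Methods have no access to $V$, and all the regularity is placed on $V$. The following examples indicate the scope of the definition.

1. Condition (2) corresponds to the radial field $K(x-x_\star)$. If $K\ge1/2$ and $\|x_\star-x_0\|\le R$, adding a known penalty gives a descent field with $M=O(K)$ (Lemma B.1).
2. If $V$ satisfies (D1) for $g$ and $c$ is a smooth diffeomorphism, then $(Dc)^{-1}V\circ c$ satisfies it for $g\circ c$. Condition (2) has no such stability. Consider
$$f(x)=\big(|x_1|^{1/2}+|x_2-\kappa\sin x_1|^{1/2}\big)^4 .$$
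It has a descent field with $K=\frac12+O(|\kappa|)$. For $\kappa\neq0$ it violates (2) for every $K$, since it increases when one leaves $(\pi,0)$ towards the origin.
3. Among nonnegative functions with a common zero, decay along a given flow is preserved by sums, maxima and minima.

**Contributions and organization of the paper.** Section 2.1 gives a derivative-free method for $\mathcal D(K,M)$. To our knowledge, no method polynomial in $d$ was known for this class. Section 2.2 gives a matching lower bound, which already holds under (2). Table 1 summarizes the results, and Section 3 discusses them.

| $\mathrm{QG}^+$ and | Upper bound | Lower bound | Reference |
|---|---|---|---|
| convex | $O(N)$ | $\Omega(N)$ | [1] |
| star-convex | $\tilde O(d^2N^2)$ | $\tilde\Omega(d^2N^2)$ | Th. 2.1, 2.2, Lem. B.1 |
| $\gamma$-quasar-convex | $\tilde O(d^2N^{2/\gamma})$ | $\tilde\Omega(d^2N^{2/\gamma})$ | Th. 2.1, 2.2, Lem. B.1 |
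| $(K,M)$-descent field | $\tilde O(d^2N^{2K})$ | $\tilde\Omega(d^2N^{2K})$ | Cor. 2.3 |

*Table 1: Oracle complexity when $d$ is at least the power of $N$ shown in the row. Class parameters are fixed, and tildes hide powers of $\log(dN)$.*

**Notation and background results.** The letter $C$ denotes absolute constants that may change between occurrences. The norm $\|\cdot\|_F$ is the Euclidean norm of the entries of a tensor. Each $Z$ is a fresh standard Gaussian vector, with density $\varphi$. We set
$$P_v\psi(x)=\mathbb E\,\psi(x+\sqrt vZ),\qquad U_rg(w)=\mathbb E\,g(rw+\sqrt{1-r^2}Z).$$
If $g=\sum_jg_j$ is the orthogonal Hermite expansion in $L^2(\varphi)$, then $U_rg=\sum_jr^jg_j$. For $\psi$ with values in $[0,1]$, Bessel's inequality gives
$$\|\nabla^jP_v\psi\|_F\le\sqrt{j!}\,v^{-j/2}.\tag{3}$$
We also use the Gaussian Poincaré inequality $\operatorname{Var}g(Z)\le\mathbb E\|\nabla g(Z)\|^2$.

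## 2 Worst-case guarantees for $\mathrm{QG}^+$ functions with a descent field

### 2.1 A method based on annealed smoothing

Normalize $L=R=1$ and $x_0=0$. Given a guess $\ell$ of $f_\star$, set
$$\Lambda_0=\log(2N),\qquad T=K\Lambda_0+3,\qquad\Lambda=T\Lambda_0 .$$
As in [7], we work with a truncated logarithm of the objective:
$$\psi(x)=\begin{cases}\dfrac1\Lambda\log\dfrac{\max\{f(x)-\ell,\varepsilon\}}{\varepsilon}&\text{if }f(x)-\ell\le2,\\[1mm]1&\text{otherwise.}\end{cases}$$
It takes values in $[0,1]$. For a temperature $\tau>0$, let $\sigma_s=\sqrt\tau\,\mathrm e^{-s}$ and $F_s=P_{\sigma_s^2}\psi$.

> **Algorithm 1: Langevin method with annealed smoothing**
>
> **Input:** $\ell$, and parameters $\omega,\tau,J$ fixed in Appendix A.
>
> Draw $\bar s$ uniformly in $[0,T]$. Set $s\gets0$ and $y\gets\sqrt\tau Z$.
>
> **While** $s<\bar s$:
> 1. $\eta\gets\min\{\tau\sigma_s^2/(2J^2),\ (\bar s-s)/\omega^2\}$
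> 2. $y\gets y-\eta\nabla F_s(y)+\sqrt{2\tau\eta}\,Z$
> 3. $s\gets s+\omega^2\eta$
>
> **Output:** $y+\sigma_{\bar s}Z$.

The gradient in step 2 is never computed. Lemma A.2 samples the outcome of this step, up to a negligible error, from $O(1)$ values of $f$ on average. The full method repeats Algorithm 1 and bisects on $\ell$.

**Theorem 2.1 (Main result: global minimization from function values).** *Let $Q=(4N)^{2K}$. A randomized method, given $x_0,L,R,K,M,\varepsilon$, returns an $\varepsilon$-minimizer of any $f\in\mathcal D(K,M)$ with probability at least $2/3$, using at most*
$$\big(M\log(8dN)\big)^{C}\,Q\,(d+Q)^2$$
*evaluations of $f$.*

*Sketch of proof.* After smoothing, (D1) forces either a slope of $F_s$ along $V$, or a curvature term $\sigma_s^2\operatorname{tr}(DV\,\nabla^2F_s)$. The Langevin dynamics makes the first term small on average. It also bounds the second by about $K\sigma_s^2\Delta F_s$, which equals $-K\partial_sF_s$. Curvature therefore lowers the energy as the smoothing shrinks, and this can last only for a time $K\Lambda_0$. See Appendix A. ∎

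Shrinking a smoothing radius is the principle of graduated optimization, analyzed in [8] under local strong convexity of the smoothed functions. Vector fields were used in [9] to bound Langevin hitting times for regular objectives. Our free energy computation follows [10, 11], and Lemma A.1 is a commutator estimate in the spirit of [12]. The Poisson acceptance rule of Lemma A.2 is classical [13] and was recently used for high-accuracy sampling [14].

### 2.2 Lower bound for methods using all derivatives

**Theorem 2.2 (Lower complexity bound).** *Let $K\ge1/2$, $N\ge C$ and $d\ge N^{2K}$. Consider a randomized method that receives the value and all derivatives of $f$ at each query, and makes at most*
$$\frac{d^2\,(N/C)^{2K}}{CK\log N}$$
*queries. There is a $C^\infty$ function $f\in\mathcal D(K,CK)$, satisfying (2), for which it fails to return an $\varepsilon$-minimizer with probability at least $3/4$.*

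*Sketch of proof.* We hide the minimizer in a tube of width about $N^{-K}$ around a random subspace, and prove the bound for values observed with multiplicative noise. Condition (2) does not relate different rays, so this noise can be frozen into the function. One extra coordinate then makes all derivatives uninformative. See Appendix B. ∎

The tube is adapted from the bandit lower bound of Rajaraman and Han [15], and the factor $d^2$ for noisy values goes back to [16]. The extra coordinate extends the deterministic construction of [7, Example 1.5] to randomized methods.

**Corollary 2.3 (Oracle complexity).** *Fix $K\ge1/2$ and $M\ge CK$. For $N\ge C$ and $d\ge N^{2K}$, the randomized oracle complexity of $\mathcal D(K,M)$ is $\tilde\Theta(d^2N^{2K})$, with or without access to derivatives.*

## 3 Discussion and concluding remarks

### 3.1 The two roles of convexity

Convexity provides descent paths to a minimizer. It also turns (1) into a bound on subgradients, which drives the analysis of [1]. Our results separate these two roles. Descent paths that form a smooth flow already make global minimization polynomial in $d$. Losing the second role raises the complexity from $N$ to $d^2N^2$, even for star-convex functions. In high dimension, bending the paths then has no effect on the exponents beyond its effect on $K$.

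This also bears on the question of [7]. Infinite differentiability together with (1) does not make derivatives useful in the worst case.

### 3.2 Guarantees on other classes

**Other growth functions.** Theorem 2.1 uses (1) only to bound $f$ on the ball of radius $R$ around $x_0$. It therefore applies under the condition $f-f_\star\le h(d(\cdot,\mathcal X_\star)^2)$ of [1], with $L=2h(4R^2)/R^2$.

**Linear convergence.** Suppose also that $f-f_\star\ge\frac\mu2d(\cdot,\mathcal X_\star)^2$, and that a $(K,M)$-descent field exists for every radius below $R$. One run with $N=8L/\mu$ halves the bound on the distance to $\mathcal X_\star$. Restarting, with repetitions to control failures, gives linear convergence up to a logarithmic factor.

**Limitations.** The bounds match only for $d\ge N^{2K}$. In smaller dimension, we do not know whether the polylogarithmic dependence on $N$ obtained in [7] extends to curved flows. We have not optimized the dependence on $M$. Finally, the hard instances exploit the absence of any gradient bound. When such a bound is available, gradient methods can be much faster.

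**Conclusion.** Under a quadratic upper bound, convexity can be weakened to the existence of a smooth descent flow. In high dimension the cost is quadratic in $d$, and the contraction rate of the flow sets the exponent of the accuracy.

## Organization of the appendix

Appendix A proves Theorem 2.1 and Appendix B proves Theorem 2.2. They are independent, and their auxiliary notation is local.

## A Main result: guarantee of the proposed method

We keep the normalization of Section 2.1. Let $\omega=c_0/(MT\Lambda)$, where $c_0$ is a small absolute constant. Let $\tau$ be the largest number such that
$$\tau\le\omega^3\mathrm e^{-2T},\qquad \tau d\log(1/\tau)\le\omega^2.\tag{4}$$
The odd integer $J$ is chosen in Section A.4. Until then, assume $f_\star\le\ell\le f_\star+\frac12$, and write $\mathcal A=\{x:\varepsilon<f(x)-\ell\le2\}$.

### A.1 The descent field after smoothing

**Lemma A.1.** *Let $\sigma>0$, $F=P_{\sigma^2}\psi$ and $\bar V=P_{\sigma^2}V$. At every point $y$,*
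$$\tfrac1\Lambda\mathbb P(y+\sigma Z\in\mathcal A)\le\langle\bar V,\nabla F\rangle+\sigma^2\operatorname{tr}(D\bar V\,\nabla^2F)+M\sigma\sqrt d .$$

*Proof.* If $f(x)-\ell\le2$, then (D1) and $\ell\ge f_\star$ give $f(\Phi_t(x))-\ell\le\mathrm e^{-t}(f(x)-\ell)$. Hence $(\psi-\psi\circ\Phi_t)/t$ is nonnegative everywhere. On $\mathcal A$, its lower limit as $t\downarrow0$ is at least $1/\Lambda$.

Let $\gamma$ be the density of $y+\sigma Z$. Since $V$ and $DV$ are bounded, the image of $\gamma$ under $\Phi_t$ is differentiable in $L^1$ at $t=0$, with derivative $\operatorname{div}(\gamma V)$. Fatou's lemma gives
$$\tfrac1\Lambda\mathbb P(y+\sigma Z\in\mathcal A)\le-\int\psi\operatorname{div}(\gamma V)=\mathbb E\big[\psi(y+\sigma Z)\,\delta W(Z)\big],$$
where $W(z)=V(y+\sigma z)/\sigma$ and $\delta W(z)=\langle z,W(z)\rangle-\operatorname{div}W(z)$.

Write $W(z)=\bar V(y)/\sigma+D\bar V(y)z+W_2(z)$. The affine part yields exactly the first two terms of the claim. Both $W_2$ and $DW_2$ have mean zero. Gaussian integration by parts and two applications of the Poincaré inequality give
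$$\mathbb E(\delta W_2)^2=\mathbb E\|W_2\|^2+\mathbb E\operatorname{tr}\big((DW_2)^2\big)\le2\,\mathbb E\|D^2W\|_F^2\le2M^2\sigma^2d.$$
Since $\mathbb E\,\delta W_2=0$ and $|\psi-\frac12|\le\frac12$, the contribution of $W_2$ is at most $M\sigma\sqrt d$. ∎

### A.2 Langevin steps from function values

**Lemma A.2.** *Let $g:\mathbb R^d\to[0,1]$ be Borel and $a=\mathbb E[g(Z)Z]$. Let $J$ be odd and $0\le c\le1/(2J)$. With at most $2\mathrm e^2$ evaluations of $g$ in expectation, one can draw a vector whose law is within $C2^{-J}$ of $\mathcal N(-ca,I)$ in total variation.*

*Proof.* Let $r_i=\cos(i\pi/J)$ for $0\le i\le J$, and $\Omega(r)=\prod_i(r-r_i)$. This polynomial is even and $\Omega(0)\ne0$. By Lagrange interpolation, every polynomial $p$ of degree at most $J$ satisfies
$$p'(0)=\sum_i\beta_ip(r_i),\qquad\beta_i=-\frac{\Omega(0)}{r_i^2\,\Omega'(r_i)}.$$
The $\beta_i$ alternate in sign. Taking for $p$ the Chebyshev polynomial of degree $J$ gives $\sum_i|\beta_i|=J$.

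Define $\lambda=2c\sum_i\beta_iU_{r_i/2}\,g$. The Hermite component $g_j$ is multiplied by $2c\,2^{-j}\sum_i\beta_ir_i^j$. This factor equals $c$ for $j=1$, vanishes for the other $j\le J$, and has modulus at most $2^{-j}$ for $j>J$. As $g_1=\langle a,\cdot\rangle$,
$$\|\lambda-c\langle a,\cdot\rangle\|_{L^2(\varphi)}\le2^{-J}.\tag{5}$$

Given $w$, pick $i$ with probability $|\beta_i|/J$ and set
$$\Xi=2cJ\operatorname{sign}(\beta_i)\,g\Big(\tfrac{r_i}2w+\sqrt{1-r_i^2/4}\,Z\Big).$$
This costs one evaluation, lies in $[-1,1]$, and has mean $\lambda(w)$.

Now propose $w\sim\mathcal N(0,I)$. Draw a Poisson number, with mean $2$, of independent copies $\Xi_l$. Accept $w$ with probability $\prod_l(1-\Xi_l)/2$, and otherwise start again. Given $w$, the acceptance probability is $\mathrm e^{-1-\lambda(w)}\ge\mathrm e^{-2}$. This bounds the cost and shows that the output density is proportional to $\varphi\,\mathrm e^{-\lambda}$.

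Finally, $|\lambda|\le1$ and $\|ca\|\le1$, so (5) and Cauchy–Schwarz give $\mathbb E|\mathrm e^{-\lambda(Z)}-\mathrm e^{-c\langle a,Z\rangle}|\le C2^{-J}$. Normalizing proves the claim. ∎

Take $g(z)=\psi(y+\sigma_sz)$, so that $a=\sigma_s\nabla F_s(y)$. Step 2 of Algorithm 1 adds $\sqrt{2\tau\eta}$ times a vector of law $\mathcal N(-ca,I)$, with $c=\sqrt{\eta/(2\tau\sigma_s^2)}\le1/(2J)$. Lemma A.2 therefore applies to it.

### A.3 Dissipation of the free energy

We first analyze exact steps. Let $(s_k)$ be the times visited when no step is shortened. With a Brownian motion $B$, define
$$\mathrm dy_s=-\omega^{-2}\nabla F_{s_k}(y_{s_k})\,\mathrm ds+\omega^{-1}\sqrt{2\tau}\,\mathrm dB_s\quad\text{on }[s_k,s_{k+1}],\qquad y_0=\sqrt\tau Z.$$
Given $\bar s=s$, the output has the law of $X_s=y_s+\sigma_sZ$. Let $p_s$ be the density of $y_s$. With all functions evaluated at $y_s$, set
$$v_s=\nabla F_s+\tau\nabla\log p_s,\qquad D_s=\mathbb E\|v_s\|^2,\qquad E_s=\frac{\sigma_s^2}\tau\,\mathbb E\|\nabla F_s\|^2 .$$
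Each $p_s$ is a Gaussian convolution with finite second moment. Its entropy $\mathcal H(p_s)$ and its Fisher information are thus finite.

**Lemma A.3.** *For every $s\in[0,T]$,*
$$\mathbb E\,\psi(X_s)+\int_0^s\Big(\frac{D_u}{4\omega^2}+(1-\omega^2)E_u\Big)\mathrm du\le\frac{\Lambda_0}\Lambda+C\omega .$$

*Proof.* **Discretization error.** For $s\in[s_k,s_{k+1}]$, let $r_s=\nabla F_{s_k}(y_{s_k})-\nabla F_s(y_s)$. Write $\sigma=\sigma_{s_k}$ and $\eta=(s-s_k)/\omega^2\le\tau\sigma^2/2$. Both $2\tau\eta$ and $\sigma^2-\sigma_s^2$ lie in $[0,\tau^2\sigma^2]$.

Condition on $y_{s_k}=y$. By the Poincaré inequality and (3), the total variance of $\nabla F_s(y_s)$ is at most $C\tau^2/\sigma^2$. Its mean is
$$\nabla P_{\sigma_s^2+2\tau\eta}\psi\big(y-\eta\nabla F_{s_k}(y)\big).$$
We compare this mean with $\nabla P_{\sigma^2}\psi(y)$. By (3), the shift of the argument changes it by at most $C\tau/\sigma$. Since $\|\partial_v\nabla P_v\psi\|=\frac12\|\nabla\Delta P_v\psi\|\le C\sqrt d\,v^{-3/2}$, the change of variance contributes at most $C\tau^2\sqrt d/\sigma\le C\tau/\sigma$. Therefore
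$$\mathbb E\|r_s\|^2\le C\tau^2/\sigma_s^2=C\tau\mathrm e^{2s}.$$

**Dissipation.** Let $\mathcal F(s)=\mathbb EF_s(y_s)-\tau\mathcal H(p_s)$. The Fokker–Planck equation of the interpolated chain [10, 11] reads
$$\partial_sp_s=\omega^{-2}\operatorname{div}\Big(p_s\,\mathbb E[\nabla F_{s_k}(y_{s_k})\mid y_s=\cdot\,]+\tau\nabla p_s\Big).$$
Together with $\partial_sF_s=-\sigma_s^2\Delta F_s$, it gives
$$\mathcal F'(s)=-\omega^{-2}\,\mathbb E\langle v_s,v_s+r_s\rangle-\sigma_s^2\,\mathbb E\Delta F_s .$$
Integrating by parts and using $\sigma_s^2\le\tau$,
$$\sigma_s^2\,\mathbb E\Delta F_s=\frac{\sigma_s^2}\tau\mathbb E\langle\nabla F_s,\nabla F_s-v_s\rangle\ge E_s-\sqrt{E_sD_s}\ge(1-\omega^2)E_s-\frac{D_s}{4\omega^2}.$$
Also, $\mathbb E\langle v_s,v_s+r_s\rangle\ge\frac12D_s-\frac12\mathbb E\|r_s\|^2$. Hence
$$\mathcal F'(s)\le-\frac{D_s}{4\omega^2}-(1-\omega^2)E_s+C\omega^{-2}\tau\mathrm e^{2s}.\tag{6}$$
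By (4), the last term integrates to at most $C\omega$ on $[0,T]$.

**Boundary terms.** We have $\mathbb EF_s(y_s)=\mathbb E\psi(X_s)$. On the unit ball, (1) gives $f-\ell\le2$, hence $\psi\le\Lambda_0/\Lambda$. By Markov's inequality, $\mathbb E\psi(X_0)\le\Lambda_0/\Lambda+2\tau d$.

Next, $\|\nabla F_s\|\le\mathrm e^T/\sqrt\tau$ by (3), so
$$\sqrt{\frac{\mathbb E\|y_s\|^2}{\tau d}}\le1+\frac{T\mathrm e^T}{\omega^2\tau}+\frac{\sqrt{2T}}\omega\le\tau^{-2}.$$
Gaussians maximize entropy for a given second moment. Thus
$$\tau\big(\mathcal H(p_s)-\mathcal H(p_0)\big)\le2\tau d\log(1/\tau)\le2\omega^2.$$
Integrating (6) concludes the proof. ∎

**Lemma A.4.** *With exact steps, the output of Algorithm 1 satisfies $f\le\ell+\varepsilon$ with probability at least $1/T$.*

*Proof.* Apply Lemma A.1 with $\sigma=\sigma_s$ at $y=y_s$, and take expectations. The field $\bar V$ inherits (D2) and (D3). In particular, $\operatorname{div}\bar V\le Kd$ and $\|\Delta\bar V\|\le Md$. Integration by parts against $p_s$ gives
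$$\mathbb E\langle\bar V,\nabla F_s\rangle=\mathbb E\langle\bar V,v_s\rangle+\tau\,\mathbb E\operatorname{div}\bar V\le M\sqrt{D_s}+K\tau d,$$
and
$$\begin{aligned}\sigma_s^2\,\mathbb E\operatorname{tr}(D\bar V\,\nabla^2F_s)&=\frac{\sigma_s^2}\tau\mathbb E\big\langle\nabla F_s,D\bar V(\nabla F_s-v_s)\big\rangle-\sigma_s^2\,\mathbb E\langle\Delta\bar V,\nabla F_s\rangle\\&\le KE_s+M\sqrt{E_sD_s}+M\tau d\sqrt{E_s}.\end{aligned}$$
The remainder in Lemma A.1 is at most $M\sqrt{\tau d}\le M\omega$.

By Lemma A.3, $\int_0^TD_s\,\mathrm ds\le C\omega^2$ and $\int_0^TE_s\,\mathrm ds\le\Lambda_0/\Lambda+C\omega\le C$. Cauchy–Schwarz then yields
$$\int_0^T\mathbb P(X_s\in\mathcal A)\,\mathrm ds\le K\Lambda_0+CMT\Lambda\omega .$$
Moreover, $\mathbb P(f(X_s)-\ell>2)\le\mathbb E\psi(X_s)\le1/T+C\omega$. For $c_0$ small enough,
$$\int_0^T\mathbb P\big(f(X_s)\le\ell+\varepsilon\big)\,\mathrm ds\ge T-K\Lambda_0-1-Cc_0\ge1 .\qquad∎$$

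### A.4 Proof of Theorem 2.1

Algorithm 1 takes at most $n=3TJ^2\mathrm e^{2T}/(\omega\tau)^2\le3J^2\tau^{-3}$ steps. Implementing them by Lemma A.2 changes the output law by at most $Cn2^{-J}$ in total variation. This is below $1/(2T)$ for some odd $J=O(\log(1/\tau))$. A run therefore costs $O(n)$ evaluations on average. If $f_\star\le\ell\le f_\star+\frac12$, it finds a value at most $\ell+\varepsilon$ with probability at least $1/(2T)$.

Start a bisection from $[\ell_-,\ell_+]=[f(0)-\frac12,f(0)]$. By (1), this interval contains $f_\star$ and lies below $f_\star+\frac12$. In each of $\lceil\log_2N\rceil$ rounds, perform $\lceil2T\log(12\lceil\log_2N\rceil)\rceil$ runs at the midpoint $\ell$. Set $\ell_+=\ell$ if a value at most $\ell+\varepsilon$ is found, and $\ell_-=\ell$ otherwise.

We always hold a point of value at most $\ell_++\varepsilon$. With probability at least $11/12$, the inequality $\ell_-\le f_\star$ is preserved in all rounds. The final point is then a $2\varepsilon$-minimizer. Stopping at four times the bound on the expected cost adds at most $1/4$ to the failure probability.

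Finally, $\mathrm e^{2T}=\mathrm e^6(2N)^{2K}$, and (4) gives
$$1/\tau\le C\omega^{-3}\big((2N)^{2K}+d\log(d/\omega)\big).$$
Since $K\le M$, the quantity $1/\omega$ is polynomial in $M$ and $\log(2N)$. Replacing $\varepsilon$ by $\varepsilon/2$ gives the stated bound. ∎

## B Lower bound

### B.1 From rays to descent fields

**Lemma B.1.** *Let $f\in\mathrm{QG}^+(L)$ satisfy (2) with $K\ge1/2$ and $\|x_\star-x_0\|\le R$. Fix a smooth convex $\chi$ with $(r-2)_+\le\chi(r)\le(r-1)_+$. Then*
$$\bar f(x)=f(x)+LR^2\chi(\|x-x_0\|/R)^2$$
*has minimum $f_\star$, satisfies (2), and belongs to $\mathcal D(K,CK)$ with parameters $3L$ and $R$.*

*Proof.* The function $R\chi(\|x-x_0\|/R)$ is convex, $1$-Lipschitz and zero at $x_\star$. So the penalty is in $\mathrm{QG}^+(2L)$ and satisfies (2) with exponent $2\ge1/K$. Every minimizer of $\bar f$ minimizes both summands, hence $\bar f\in\mathrm{QG}^+(3L)$.

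The set $\{\bar f\le f_\star+9LR^2\}$ lies within $6R$ of $x_\star$. Take $V(x)=K\phi(x)(x-x_\star)$, where $\phi$ is a fixed smooth nonincreasing function of $\|x-x_\star\|/R$, equal to $1$ on $[0,6]$ and to $0$ beyond $7$. Then (D1) follows from (2), and $DV\preceq KI$. The bounds on $V$ and $DV$ are immediate. Lastly,
$$\|D^2V\|_F\le K\sqrt d\,\big(2\|\nabla\phi\|+7R\|\nabla^2\phi\|_{\rm op}\big)\le CK\sqrt d/R.\qquad∎$$

### B.2 A lower bound with noisy values

Let $G\in\mathbb R^{m\times m}$ and $b\in\mathbb R^m$ have independent $\mathcal N(0,1/m)$ entries. For $u,w\in\mathbb R^m$, set
$$q(u,w)=\|w-Gu\|^2+\eta^2\max\Big\{\|u\|^2-2\langle b,u\rangle+\tfrac{63}{64},\ \tfrac{1+\|u\|^2}{20}\Big\}.$$
A query $(u_k,w_k)$ returns $Y_k=\sqrt{q_k}\,\mathrm e^{\xi_k}$, where $q_k=q(u_k,w_k)$. The $\xi_k$ are independent, with density $\rho(\xi)=\cos^2(\pi\xi/2)$ on $[-1,1]$.

**Lemma B.2.** *There are absolute constants $c,m_0>0$ with the following property. Let $m\ge m_0$, $\eta\in[m^{-1/2},\frac12]$ and $n=\lfloor cm^2/(\eta^2\log(1/\eta))\rfloor$. For every randomized method, with probability at least $0.9$, all $n$ queries satisfy $\|u_k-b\|>\frac12$.*

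*Proof.* Condition on the random seed. We choose a large constant $B\ge20\mathrm e^2$, then $c$ small, then $m_0$ large.

Given $(G,b)$, the vector $(\log Y_k)_k$ has density $\prod_k\rho(\log Y_k-\frac12\log q_k)$. For fixed observations, this is a bounded Lipschitz function of $(G,b)$. Let $S^G$ and $S^b$ be the gradients of its logarithm. As in the van Trees inequality [17], Gaussian integration by parts at fixed observations gives
$$\mathbb E\operatorname{div}_\theta\Psi=\mathbb E\langle m\theta-S^\theta,\Psi\rangle,\qquad\theta\in\{G,b\},\tag{7}$$
for the smooth fields $\Psi$ of linear growth used below.

**Step 1: weighted scores.** Let
$$\nu=\frac{Bn}m,\qquad a_k=\frac{u_k}{\sqrt\nu\,Y_k},\qquad H_k=I+\sum_{i\le k}a_ia_i^\top,\qquad H=H_n .$$
These depend only on the observations. We have $\|a_k\|^2\le20\mathrm e^2/(\nu\eta^2)\le1$ for large $m$. Using $x\le2\log(1+x)$ on $[0,1]$,
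$$\sum_ka_k^\top H_{k-1}^{-1}a_k\le2\log\det H\le2m\log\frac{\operatorname{tr}H}m\le2m\log(1+\eta^{-2})\le6m\log\frac1\eta .$$

View $S^b$ as a row vector. Both scores are final values of sums
$$S_k=\sum_{i\le k}\varsigma_i\,\frac{v_iu_i^\top}{\sqrt{q_i}},\qquad\varsigma_i=-\frac{\rho'(\xi_i)}{\rho(\xi_i)}.$$
For $G$, the vector $v_i=(Gu_i-w_i)/\sqrt{q_i}$ has norm at most $1$. For $b$, the scalar $v_i$ is $0$ or $-\eta^2/\sqrt{q_i}$, so $v_i^2\le20\eta^2$. Given $G$, $b$ and the past, $\varsigma_i$ has mean $0$ and variance $\pi^2$. Since $H_k\succeq H_{k-1}$,
$$\mathbb E\|S_kH_k^{-1/2}\|_F^2\le\mathbb E\|S_{k-1}H_{k-1}^{-1/2}\|_F^2+\pi^2\mathrm e^2\nu\,\mathbb E\big[\|v_k\|^2a_k^\top H_{k-1}^{-1}a_k\big].$$
Now $\nu m\log(1/\eta)\le Bcm^2/\eta^2$ and $\eta^{-2}\le m$. Summing over $k$ and taking $c$ small gives
$$\mathbb E\|S^GH^{-1/2}\|_F^2\le m^3,\qquad\mathbb E\|S^bH^{-1/2}\|^2\le m^2/B.\tag{8}$$

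**Step 2: few directions are explored.** Apply (7) with $\theta=G$ and
$$\Psi=\sum_k\frac{Gu_k-w_k}{\sqrt\nu\,Y_k}\,a_k^\top H^{-1}.$$
Its divergence is $m\operatorname{tr}(I-H^{-1})$. The matrix with rows $a_k^\top H^{-1/2}$ has operator norm at most $1$. Hence, almost surely,
$$\|\Psi\|_F^2\le\|\Psi H^{1/2}\|_F^2\le\mathrm e^2n/\nu=\mathrm e^2m/B.$$
Using $\mathbb E\|G\|_F^2=m$, (8) and Cauchy–Schwarz, we get
$$\mathbb E\operatorname{tr}H^{-1}\ge m\big(1-2\mathrm e/\sqrt B\big).\tag{9}$$

**Step 3: no query approaches $b$.** Put $u_0=0$ and $\Delta=\min_{0\le k\le n}\|b-u_k\|\le\|b\|$. Define probabilities $\pi_k\propto\exp(-\sqrt m\|b-u_k\|^2/2)$ for $0\le k\le n$, and $W=\sum_k\pi_k\|b-u_k\|^2$. The entropy of $(\pi_k)$ is at most $\log(n+1)$, and $n\le m^3$. Thus
$$W\le\Delta^2+\frac{2\log(n+1)}{\sqrt m}=\Delta^2+o(1)\quad\text{as }m\to\infty.$$

Apply (7) with $\theta=b$ and $\Psi=H^{-1}\sum_k\pi_k(b-u_k)$. Its Jacobian is $H^{-1}(I-\sqrt m\operatorname{Cov}_\pi(u))$, so its divergence is at least $\operatorname{tr}H^{-1}-\sqrt m\,W$. Also, $\|\Psi\|^2\le\|H^{1/2}\Psi\|^2\le W$. By (8),
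$$\mathbb E\operatorname{tr}H^{-1}-\sqrt m\,\mathbb EW\le m\big(1+B^{-1/2}\big)\sqrt{\mathbb EW}.$$
We have $\mathbb EW\le1+o(1)$. So (9) forces $\mathbb E\Delta^2\ge0.97$ when $B$ and $m$ are large. On the other hand,
$$\mathbb E\Delta^2\le1-\tfrac34\mathbb P(\Delta\le\tfrac12)+\mathbb E\big|\|b\|^2-1\big|,$$
and the last term is at most $\sqrt{2/m}$. The claim follows. ∎

### B.3 A family of smooth objectives

Write $x=(x^0,u,w)\in\mathbb R^{1+2m}$. Let $\alpha$ be uniform on $[0,1]$ and independent of $(G,b)$. Set
$$x_\star=(\alpha,b,Gb),\qquad z=x^0-\alpha,\qquad y=(u-b,\,w-Gb).$$
For large $m$, the event $\mathcal E=\{\|G\|_{\rm op}\le3,\ |\|b\|^2-1|\le\frac1{64}\}$ has probability at least $0.95$. We define the objectives on this event. There, $\|x_\star\|\le4$, and
$$\varrho=\big(\|w-Gu\|^2+\|u-b\|^2\big)^{1/2}$$
is a norm of $y$ with $\varrho\le4\|y\|$.

Fix a smooth nondecreasing $\zeta$ that vanishes exactly on $[0,\frac14]$ and equals $1$ on $[\frac12,\infty)$. With $\delta=\|b\|^2-\frac{63}{64}\in[0,\frac1{32}]$, define
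$$h(x)=\zeta(\varrho)^K\sqrt{\|w-Gu\|^2+\eta^2(\|u-b\|^2-\delta)},$$
with $h=0$ for $\varrho\le\frac14$. The radicand is positive for $\varrho\ge\frac14$. This function has two properties.

- The ratio $h/\|y\|$ is nondecreasing along rays from $x_\star$, because $\delta\ge0$.
- If $r=\|u-b\|>\frac12$, then $h=\sqrt q\ge\eta/5$. Indeed, $r^2-\delta\ge\frac78r^2\ge(1+\|u\|^2)/20$.

Consider smooth functions $\kappa,\vartheta,\phi$, bounded by $1$ in absolute value, such that:

- $\kappa$ has compact support in $(0,\infty)$, and $\Gamma(v)=v\,\mathrm e^{\kappa(v)}$ is nondecreasing;
- $\vartheta$ is nondecreasing on $[0,\infty)$ and vanishes near $0$;
- $\phi$ has compact support in $\mathbb R^{2m}$.

Define
$$f=\big(h\,\mathrm e^{\Theta}\big)^{1/K},\qquad\Theta=\kappa\Big(\frac h{\|y\|}\Big)+\kappa\Big(\frac{\|y\|}{|z|}\Big)+\vartheta(|z|)+\phi\Big(\frac yz\Big).\tag{10}$$
On $\{y\ne0\}$, the last three terms vanish near $z=0$, so $\Theta$ is smooth there. The function $h^{1/K}$ is smooth and vanishes near $y=0$, where we set $f=0$. Hence $f\in C^\infty$, and its minimizers are $\{\varrho\le\frac14\}$.

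For $y,z\neq0$,
$$f^K=|z|\;\mathrm e^{\vartheta(|z|)}\;\Gamma\Big(\frac h{\|y\|}\Big)\,\Gamma\Big(\frac{\|y\|}{|z|}\Big)\,\mathrm e^{\phi(y/z)}.\tag{11}$$
So $f^K/|z|$ is nondecreasing along rays from $x_\star$. This gives (2), which extends to all rays by continuity.

Finally, $|\Theta|\le4$, $1/K\le2$ and $h\le\zeta(\varrho)^K\varrho$. Thus $f\le C(\varrho-\frac14)_+^2$. With an absolute constant $L_0$, we obtain
$$f\in\mathrm{QG}^+(L_0),\qquad f(x)\ge\frac{\eta^{1/K}}{25\,\mathrm e^8}\quad\text{whenever }\|u-b\|>\tfrac12.\tag{12}$$

### B.4 Exact derivatives reveal no more than noisy values

**Lemma B.3.** *Let $m,\eta,n$ be as in Lemma B.2. For every randomized method making $n$ queries to all derivatives, there is a function (10) on which all queries satisfy $\|u_k-b\|>\frac12$ with probability at least $3/4$.*

*Proof.* We may assume that the queries are distinct.

**An ideal oracle.** Fix a step function $\lambda$ on $(0,\infty)$, with locally finitely many jumps, such that $1/v\le\lambda(v)\le1/v+\mathrm e^{-v}$. Let
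$$\bar\vartheta(v)=\int_0^v\big(\lambda(t)-1/t\big)\,\mathrm dt\in[0,1].$$
At $x_k$, the ideal oracle returns the value and derivatives of
$$x\mapsto\exp\Big(\frac{A_k+s_k(x^0-x^0_k)}K\Big),\tag{13}$$
where $A_k=\log Y_k+\bar\vartheta(|z_k|)$ and $s_k=\operatorname{sign}(z_k)\lambda(|z_k|)$, with $s_k=0$ if $z_k=0$. Given $\alpha$, these answers can be computed from the $Y_k$. By Lemma B.2, the event $\mathcal B$ that $\mathcal E$ holds and all $\|u_k-b\|>\frac12$ has probability at least $0.85$.

The slopes $s_k$ lie in a fixed countable set. Given $(G,b,\alpha)$ and the seed, the transcript $(A_k,s_k)_k$ therefore has a density with respect to a fixed product of Lebesgue and counting measures.

We claim that, almost surely on $\mathcal B$, each $|z_k|$ is neither zero nor a jump of $\lambda$, and the vectors $y_k/z_k$ are distinct. To see this, fix $G$, $b$, the seed and the transcript, which fixes the queries. If $y_i/z_i=y_k/z_k$ held for two values of $\alpha$ with $y_i\ne0$, we would get $x_i=x_k$. So only countably many $\alpha$ violate the claim, and Fubini's theorem proves it.

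**Approximation by true functions.** A finite measure on an open Euclidean set is carried, up to arbitrarily small mass, by the interiors of finitely many disjoint, arbitrarily small closed boxes. This follows by using a fine grid whose hyperplanes are null sets.

Apply this fact to the laws, on $\mathcal B$ and under the ideal oracle, of the quantities listed below. For each $j\ge1$, we obtain deterministic functions $\kappa_j,\vartheta_j$ as in Section B.3, and finitely many disjoint closed boxes in $\mathbb R^{2m}$ of diameter at most $2^{-j}$. They satisfy $|\kappa_j|\le2^{-j}$ and $|\vartheta_j-\bar\vartheta|\le2^{-j}$. Outside a part of $\mathcal B$ of probability at most $2^{-j}$, for all $k$:

1. $\Gamma_j$ is constant near $h(x_k)/\|y_k\|$ and near $\|y_k\|/|z_k|$;
2. near $|z_k|$, the function $\lambda$ is constant and $\vartheta_j'=\bar\vartheta'$;
3. $y_k/z_k$ is interior to one of the boxes.

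For the first property, flatten the identity on finitely many short intervals. For the second, multiply $\bar\vartheta'$ by a smooth cutoff supported away from $0$ and from the jumps, and integrate.

Call an outcome in $\mathcal B$ *$j$-regular* if properties 1–3 hold and the $n$ boxes are distinct. By the Borel–Cantelli lemma, almost every outcome in $\mathcal B$ is $j$-regular for all large $j$.

Give the boxes independent labels with density $\rho$. Let $\phi_j$ equal the label on each box, using bump functions with disjoint supports. Let $f_j$ be the resulting random function (10).

**Comparison.** Run the method on $f_j$. By (11), near a query satisfying 1–3, $f_j$ has the form (13) with the same slope $s_k$. Moreover, $A_k$ equals the label of the box plus a number $\mu_j(x_k)$ that does not depend on the labels. Writing $\mu(x_k)=\log h(x_k)+\bar\vartheta(|z_k|)$, we have $|\mu_j(x_k)-\mu(x_k)|\le3\cdot2^{-j}$.

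Along a $j$-regular transcript, each query exposes a fresh label. Given the parameters and the seed, such a transcript therefore has density $\prod_k\rho(A_k-\mu_j(x_k))$. Under the ideal oracle, its density is $\prod_k\rho(A_k-\mu(x_k))$.

Since $\rho$ is continuous, Fatou's lemma shows that the probability of $\mathcal B$ under $f_j$ has lower limit at least $0.85$. It remains to take $j$ large and to fix suitable values of $G,b,\alpha$ and of the labels. ∎

### B.5 Proof of Theorem 2.2

By translation and scaling, assume $x_0=0$, $R=4$ and $L=3L_0$, so that $\varepsilon=48L_0/N$. Let $m=\lfloor(d-1)/2\rfloor$. If $d$ is even, the functions (10) ignore the last coordinate.

Add to these functions the penalty of Lemma B.1. The sums are smooth, satisfy (2), and lie in $\mathcal D(K,CK)$. The penalty is known and nonnegative. A method for the sums therefore yields a method for the functions (10).

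Take $\eta=(C_1/N)^K$, where the absolute constant $C_1\ge3$ makes the lower bound in (12) exceed $\varepsilon$. For $N$ large and $d\ge N^{2K}$, we have $\eta\le\frac12$ and $m\ge d/3\ge\max\{m_0,\eta^{-2}\}$.

Count the output as one more query. By Lemma B.3 and (12), a method making fewer than $\lfloor cm^2/(\eta^2\log(1/\eta))\rfloor$ queries fails on some function with probability at least $3/4$. Since $\eta^{-2}=(N/C_1)^{2K}$ and $\log(1/\eta)\le K\log N$, this is the claimed bound. ∎
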